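# Black-Box Drivers, Globally Optimal Tolls: The Query Complexity of Pricing Heterogeneous Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study toll setting by a leader who knows its own cost, the total travel time, but sees its followers only through the aggregate equilibrium flow. The followers' routes, demands and toll sensitivities are hidden. Zeroth-order methods for this setting certify stationarity, at a cost that grows with the dimension and with the Lipschitz constant of the response. We first show that two distinct sensitivities can make this constant exponential in the size of the network. We then give a deterministic momentum method that finds tolls within a factor $1+\varepsilon$ of the *global* optimum in $O(\kappa/\sqrt\varepsilon)$ queries, for polynomial latencies of any fixed degree. Here $\kappa$ bounds the ratio between sensitivities, and no other feature of the instance enters the bound. Finally, we prove that the rate $\varepsilon^{-1/2}$ is optimal over congestion games for every $\kappa>1$, even for randomized algorithms. For affine latencies and $\kappa\le2$, the dimension-free query complexity is $\Theta(1+\sqrt{(\kappa-1)/\varepsilon})$.

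## 1 Introduction

Fischer and Paccagnan [1] consider mathematical programs with equilibrium constraints (MPECs) in which the leader's cost is known and the followers' response $y^*(x)$ can only be queried. Their algorithm PZOS estimates the Jacobian of $y^*$ and converges to a Goldstein stationary point. Their first application is a routing game in which each user group trades money against time at its own rate, while the leader sees only the sum of the groups' flows.

Their analysis treats this response as an arbitrary Lipschitz map. We ask what its hidden structure is worth. *If the leader minimizes travel time, how many queries to this heterogeneous response are needed to find globally near-optimal tolls?*

Stationarity does not answer the question. On two parallel roads, a prohibitive toll on the better road makes the objective locally constant. The usual convex duality for identical users is also unavailable. The gradient of the equilibrium value is a sensitivity-weighted sum of the groups' flows, which the leader never observes.

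A fast method must overcome two obstacles. The same toll change acts on different groups with different strengths, so momentum tuned to one group is mistuned for the others. Moreover, with nonlinear latencies, averaging travel times and averaging flows give different answers. We make three contributions.

**C1. An accelerated, globally convergent algorithm.** Momentum Tolling (MT) finds a $(1+\varepsilon)$-approximation of the optimal travel time in $O(D^{9/2}\kappa/\sqrt\varepsilon)$ queries for latencies of degree $D$ (Theorem 1). Its analysis evaluates each group's shortest-path cost at two group-dependent points, chosen so that only the aggregate flow survives summation over groups.

**C2. A matching lower bound.** Every randomized algorithm needs $\Omega(\sqrt{\min\{\kappa-1,1\}/\varepsilon})$ queries on some congestion game with affine latencies (Theorem 2). With identical users and affine latencies one query suffices, so this is a cost of heterogeneity.

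**C3. Exponential sensitivity.** In the routing model of [1], the Lipschitz constant of $y^*$ can be $2^{\Omega(|E|)}$ even when all latencies have slope one (Proposition 1). Guarantees that are polynomial in this constant are therefore exponential in the network size.

Section 2 states the model, Section 3 the algorithm and Section 4 the results. Complete proofs are in the appendices.

### 1.1 Related Work

**Zeroth-order methods for MPECs.** PZOS [1], Bi-ZOL [2] and the method of Masiha et al. [3] seek stationary points by random perturbation. The general-purpose method of Kornowski and Shamir [4] reaches $(\delta,\varepsilon)$-Goldstein stationarity in $O(d\delta^{-1}\varepsilon^{-3})$ queries, with a factor quadratic in the Lipschitz constant. These methods allow more general objectives than ours, but their guarantees are local and depend on the dimension.

**Learning tolls from equilibria.** Optimal tolls for heterogeneous users exist and can be computed from a complete model [5, 6, 7]. For identical users with unknown latencies, Bhaskar et al. [8] enforce a target flow with polynomially many queries, and Roth et al. [9] optimize over induced flows. Also for identical users, Cui et al. [10] learn flow-dependent taxes in $O(\beta|E|^2/\varepsilon)$ queries, where $\beta$ is the smoothness of the unknown latencies. Our information structure is complementary, since we know the latencies and not the population.

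For unknown heterogeneous users, Jalota et al. [11] obtain $O(\sqrt T)$ regret when edges have capacities and flow-independent travel times. The adaptive scheme of [12] assumes that the distribution of values of time is known. Closest in aim are Brown and Marden [13], who approach the optimum without knowing the population by using large *flow-dependent* tolls. Our queries and our output are fixed toll vectors.

**Techniques.** Feeding observed delays back into tolls is the idea behind $\Delta$-tolling [14]. Our momentum schedule is modelled on an accelerated proximal method [15] followed by a gradient-norm method [16]. The two-point potential was suggested by the multipliers of Zames and Falb [17]. Our outer loop is a Bregman gradient method under relative smoothness [18]. The network in Proposition 1 adapts the alternating triangles of Bernstein et al. [19].

## 2 Problem Formulation

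There is a finite set $E$ of edges, with latencies $\ell(y)=(\ell_e(y_e))_{e\in E}$. Each group $i\in\{1,\dots,k\}$ has a sensitivity $s_i$ and a nonempty compact convex set $\mathcal Y_i\subseteq\mathbb R^E_{\ge0}$ of feasible flows. In a routing game, $\mathcal Y_i$ is the group's demand times the convex hull of its simple paths. The model also covers congestion games in which a route loads its edges at different rates [6].

We write $\mathbf w=(w^1,\dots,w^k)$ for a profile of feasible flows and $w=\sum_iw^i$ for its aggregate. The set of aggregates is $\mathcal Y$. As in [1], tolls $x\in\mathbb R^E$ may have either sign, and group $i$ perceives the cost $\ell(y)+x/s_i$. A profile $\mathbf z$ with aggregate $y$ is thus an equilibrium if
$$z^i\in\arg\min_{z\in\mathcal Y_i}\langle x+s_i\ell(y),z\rangle\qquad\text{for all }i. \tag{1}$$
Equivalently, $\mathbf z$ minimizes $\Phi(y)+\sum_i\langle x,z^i\rangle/s_i$, where $\Phi(y)=\sum_e\int_0^{y_e}\ell_e$. We assume that the aggregate equilibrium flow $y^*(x)$ is unique. This is automatic when all latencies are strictly increasing.

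**Assumption 1 (Latencies).** Each $\ell_e$ is a polynomial of degree at most $D\ge1$ with nonnegative coefficients. We put $M=D+1$.

**Assumption 2 (Heterogeneity).** All sensitivities lie in $[1,\kappa]$.

The leader's cost and its benchmark are
$$f(y)=\sum_{e}y_e\ell_e(y_e),\qquad f^*=\min_{y\in\mathcal Y}f(y).$$
The leader knows $\ell$ and $\kappa$, but not $k$, the sets $\mathcal Y_i$ or the $s_i$. A query $x$ returns $y^*(x)$.

**Proposition 1 (Exponential sensitivity).** For every $n\ge1$ and $\kappa>1$, there is a routing game with $12n+9$ edges, latencies of the form $y+1$ or $y+7$, and sensitivities in $\{1,\kappa\}$, whose response has Lipschitz constant at least $(1-1/\kappa)2^{n-2}$.

With the same latencies and $\kappa=1$, the response is a Euclidean projection and is $1$-Lipschitz. The proof is in Appendix A.

## 3 Our Momentum Tolling Algorithm

Given a reference flow $\hat y\in\mathcal Y$, define
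$$q=\ell(\hat y)-\frac{\nabla f(\hat y)}M,\qquad \Psi(y)=\Phi(y)-\langle q,y\rangle-\min_{w\in\mathcal Y}\{\Phi(w)-\langle q,w\rangle\}. \tag{2}$$
Up to an additive constant, $M\Psi$ is a convex upper bound on $f$ that is tight at $\hat y$. If all sensitivities were $1$, the toll $-q$ would minimize $\Psi$. Algorithm 1 minimizes it against a heterogeneous population, using the parameters
$$\omega=\frac1{8M},\qquad \alpha=\frac{\omega(1-\omega)}{\kappa},\qquad \nu=\lceil1/\alpha\rceil .$$

> **Algorithm 1: Momentum Tolling (MT)**
>
> **Input:** reference flow $\hat y$, integer horizon $N\ge2\nu$.
>
> Set $q$ by (2), $\xi_0=-q$, $\bar y_0=\hat y$, $T=4N-2\nu$ and $n_t=\min\{t/2,\ 2N-t/2\}$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. *Momentum:* $v_t=n_t(\ell(\bar y_t)-q)$.
> 2. *Query:* $x_t=\xi_t+\omega v_t$. Observe $y_t=y^*(x_t)$ and put $u_t=\ell(y_t)-q$.
> 3. *Average:* $\bar y_{t+1}=(n_t\bar y_t+y_t)/(n_t+1)$.
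> 4. *Curvature correction:* $J_t=n_t\ell(\bar y_t)+\ell(y_t)-(n_t+1)\ell(\bar y_{t+1})$.
> 5. *Update:* $\xi_{t+1}=\xi_t+(1-\omega)u_t+\alpha v_t+\omega J_t$.
>
> **Output:** the query $x_t$ with the smallest $f(y_t)$.

The memory $n_t$ first grows and then shrinks. While it grows, the average $\bar y_t$ becomes nearly optimal. This does not suffice, because the leader knows no toll that induces this average. The shrinking phase transfers the guarantee to an observed response.

The correction $J_t$ is nonnegative by convexity and vanishes for affine latencies. Each iteration makes one query, and steps 1–5 update each edge from its own data.

## 4 Main Result

**Definition 1.** A toll $x$ is *$\varepsilon$-optimal* if $f(y^*(x))\le(1+\varepsilon)f^*$.

Throughout, $\varepsilon\in(0,1)$, the returned toll counts as a query, and all hidden constants are absolute.

**Theorem 1 (Convergence of MT).** Let Assumptions 1 and 2 hold. Query $x=0$, and then run MT with the horizons given in Appendix B.4, always taking as $\hat y$ the best flow observed so far.

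- **Polynomial latencies.** An $\varepsilon$-optimal toll is found within $O(D^{9/2}\kappa/\sqrt\varepsilon)$ queries.
- **Latencies $\ell_e(y)=b_e+a_ey^D$.** One run and $O\big(D+D^{3/2}\sqrt{\kappa(\kappa-1)/\varepsilon}\big)$ queries suffice. If the run starts from $\xi_0=0$ instead, all tolls are nonnegative and $O(D^{3/2}\kappa/\sqrt\varepsilon)$ queries suffice.

The second case includes the affine latencies of [1] and the quartic latencies commonly used for road networks.

**Theorem 2 (Lower bound).** Let $\kappa>1$. Suppose that a randomized algorithm makes at most $Q$ queries and returns an $\varepsilon$-optimal toll with probability at least $1/2$ on every instance of Section 2 with affine latencies. Then
$$Q=\Omega\Big(\sqrt{\min\{\kappa-1,1\}/\varepsilon}\Big).$$

Hence the dimension-free query complexity is $\Theta(\varepsilon^{-1/2})$ for all fixed $D$ and $\kappa>1$. For affine latencies it is $\Theta(1+\sqrt{(\kappa-1)/\varepsilon})$, uniformly over $\kappa\in[1,2]$.

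**Proof sketch of Theorem 1.**

**Step 1: A two-point potential** (Appendix B.1). Consider the cost vectors $x_t+s_iq-\lambda v_t$. When $\lambda(1-\lambda)=\alpha s_i$, a momentum step moves such a vector straight towards the costs that group $i$ has just optimized against. We mix the two roots so that their mean is $\omega$ for every group. The unobserved group flows then enter the progress term only through their sum.

**Step 2: One-step inequality** (Appendix B.2). A scale-free inequality for polynomials bounds the cost of the correction $J_t$ by a fraction of the progress made in the same iteration.

**Step 3: From averages to a query** (Appendix B.3). We apply the one-step inequality with a fixed comparator while $n_t$ grows, and with the running average while it shrinks. Some observed flow then has $\Psi(y_t)=O(N^{-2})$.

**Step 4: From $\Psi$ to $f$** (Appendix B.4). Up to this error, each run contracts the optimality gap by the factor $1-4/M^2$.

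**Proof sketch of Theorem 2.** The optimum spreads each group over $K$ hidden routes. These routes are equally good for society but have different travel times. A common toll can cancel the differences for only a narrow range of sensitivities, so a query exposes $O(1)$ new routes per group on average. Appendix C gives the proof.

**Limitations.** Our leader minimizes travel time, so the revenue objective used in the experiments of [1] is not covered. We assume exact equilibria and that every edge can be tolled, and the tolls may grow as $\varepsilon\to0$. The upper bound applies to all networks, whereas the lower bound uses large congestion games with fractional loads. We do not know whether it extends to path routing, or whether the linear dependence on large $\kappa$ is necessary. We report no experiments.

## A Proof of Proposition 1

**The network.** Layers $l=0,\dots,2n+1$ are directed triangles on the vertices $(l,j)$, $j\in\mathbb Z_3$, with alternating orientations. Cross edges join $(l,j)$ and $(l+1,j)$. They point from layer $l$ to layer $l+1$ if $l\le n$, and the other way otherwise. Each pair of consecutive layers thus has a *tail* and a *head*. The latency is $y+7$ on triangle $n$ and $y+1$ elsewhere.

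For each pair and each edge $j\to j'$ of its tail triangle, a group of demand $2$ travels from $(\text{tail},j)$ to $(\text{head},j')$. Its sensitivity is $\kappa$ for the pair $(n,n+1)$ and $1$ otherwise. The group has exactly three simple paths. Besides one cross edge, they use respectively:

1. one tail edge;
2. two head edges;
3. two tail edges and one head edge.

**An equilibrium.** Split every group equally between its first two paths. All cross edges then carry the same flow. The edges of triangles $n$ and $n+1$ have latencies $10$ and $5$.

Choose $c_l>0$ with $c_{\rm tail}=2c_{\rm head}$ for every pair. Leave the cross edges untolled, and toll each edge of triangle $l$ so that toll plus latency equals $c_l$. For every group, a tail edge now costs twice as much as a head edge, and both costs are positive. The first two paths tie and the third is strictly worse, so this is an equilibrium.

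**Perturbation.** Let $r_i$ be the difference of the incidence vectors of the first two paths of group $i$. The $r_i$ are linearly independent. Indeed, in a vanishing combination the cross edges force the three coefficients of each pair to agree, and triangles $0,1,\dots$ then force them to vanish in turn.

Let $\dot x$ be the indicator of one edge of triangle $n$. By independence, some $\dot y\in\operatorname{span}\{r_i\}$ satisfies $\langle r_i,\dot x+s_i\dot y\rangle=0$ for all $i$. Therefore $y^*(x+\delta\dot x)=y^*(x)+\delta\dot y$ for small $\delta$.

Let $T_l$ be the sum of $\dot y$ over triangle $l$. Adding the three equations of each pair cancels the cross edges and gives
$$T_0=2^n(T_n+1),\qquad T_{2n+1}=2^nT_{n+1},\qquad 1+\kappa T_n=2\kappa T_{n+1}.$$
Hence $2^n(1-1/\kappa)=T_0-2T_{2n+1}\le\sqrt{15}\,\|\dot y\|$, while $\|\dot x\|=1$. ∎

## B Proof of Theorem 1

Fix a run of MT. Let $\mathbf z_t$ be an equilibrium profile at $x_t$. Define $\bar{\mathbf z}_{t+1}=(n_t\bar{\mathbf z}_t+\mathbf z_t)/(n_t+1)$, a feasible profile with aggregate $\bar y_{t+1}$. Write $\Psi_t=\Psi(\bar y_t)\ge0$, and let
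$$B(w,y)=\Phi(w)-\Phi(y)-\langle\ell(y),w-y\rangle\ge0$$
be the Bregman divergence of $\Phi$, which is also that of $\Psi$.

### B.1 A two-point potential

Let $\rho_i(c)=\min_{z\in\mathcal Y_i}\langle c,z\rangle$. This function is concave, and it is coordinatewise nondecreasing because flows are nonnegative.

Since $0<\alpha s_i\le\omega(1-\omega)$, the equation $\lambda(1-\lambda)=\alpha s_i$ has roots $0<\lambda_i^-\le\omega<\lambda_i^+<1$. Let $\Lambda_i$ be the random variable supported on these roots with mean $\omega$. Define
$$P(\xi,v)=\sum_i\mathbb E\,\rho_i\big(\xi+s_iq+(\omega-\Lambda_i)v\big),\qquad R_t(\mathbf w)=\sum_i\langle\xi_t+s_iq,w^i\rangle-P(\xi_t,v_t).$$
The function $R_t$ is affine. It is nonnegative on feasible profiles, because $\rho_i(c)\le\langle c,w^i\rangle$ and $\mathbb E\Lambda_i=\omega$.

**Lemma 1.** Let $d_t=(1-\omega)u_t+\alpha v_t$. For every feasible profile $\mathbf w$,
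$$R_{t+1}(\mathbf w)\le R_t(\mathbf w)-\alpha R_t(\mathbf z_t)-\langle d_t,y_t-w\rangle+\omega\langle J_t,w\rangle .$$

*Proof.* We drop the index $t$. Fix a group $i$ and a root $\lambda$, and put
$$a=\xi+s_iq+(\omega-\lambda)v,\qquad a'=\xi+d+s_iq+(\omega-\lambda)(v+u),\qquad c=x+s_i\ell(y).$$
Then $c-a=s_iu+\lambda v$ and $a'-a=(1-\lambda)u+\alpha v$. By the equation for $\lambda$,
$$a'=a+r(c-a),\qquad\text{where } r=\frac{1-\lambda}{s_i}=\frac\alpha\lambda\in[\alpha,1].$$
The function $g(b)=\langle b,z^i\rangle-\rho_i(b)$ is convex and nonnegative, and $g(c)=0$ by (1). Hence $g(a')\le(1-\alpha)g(a)$, that is,
$$\rho_i(a')\ge\rho_i(a)+\langle a'-a,z^i\rangle+\alpha g(a).$$
The mean of $a'-a$ over $\lambda=\Lambda_i$ equals $d$ for every group. Averaging and summing over groups gives
$$P(\xi+d,v+u)\ge P(\xi,v)+\langle d,y\rangle+\alpha R_t(\mathbf z_t). \tag{3}$$

Next, replace $(\xi+d,v+u)$ by $(\xi+d+\omega J,\ v+u-J)$. This adds $\Lambda_iJ\ge0$ to the argument of $\rho_i$, so $P$ does not decrease. The first component is now $\xi_{t+1}$, and the second is
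$$v+u-J=(n_t+1)\nabla\Psi(\bar y_{t+1}). \tag{4}$$

Finally, $n\mapsto P(\xi_{t+1},n\nabla\Psi(\bar y_{t+1}))$ is concave and, by Jensen's inequality, maximal at $0$. It is therefore nonincreasing for $n\ge0$. Since $0\le n_{t+1}\le n_t+1$, we conclude that $P(\xi_{t+1},v_{t+1})$ is at least the right side of (3). Substituting this bound into the definition of $R_{t+1}$ proves the lemma. ∎

### B.2 The one-step inequality

Define
$$S_t=n_t\Phi(\bar y_t)+\Phi(y_t)-(n_t+1)\Phi(\bar y_{t+1})\ge0,\qquad A_t=(n_t+1)\Psi_{t+1}-n_t\Psi_t,$$
so that $\Psi(y_t)=A_t+S_t$.

**Lemma 2.** For every $w\ge0$, we have $\langle J_t,w\rangle\le2M\big(S_t+B(w,y_t)\big)$.

*Proof.* Both sides are sums over edges, so consider one edge and drop the indices. Let $X$ equal $\bar y$ with probability $n/(n+1)$ and $y$ otherwise. Put $\mu=\mathbb EX$, $m=\max\{y,\bar y\}$ and $r=\min\{y,\bar y\}$. If $m=0$ then $J=0$, so assume $m>0$. For each $j\ge0$,
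$$\mathbb E[X^j(m-X)]=r^j(m-\mu)\le\mu^j(m-\mu).$$
Equivalently, $m(\mathbb EX^j-\mu^j)\le\mathbb EX^{j+1}-\mu^{j+1}$. Summing over the monomials of $\ell$ and using $j+1\le M$ gives $mJ\le MS$.

Since $\ell'$ is nondecreasing,
$$S=B(y,\bar y)-(n+1)B(\mu,\bar y)\le\tfrac12m^2\ell'(m),\qquad B(w,y)\ge\tfrac12\ell'(m)(w-m)_+^2 .$$
In particular, $J\le\frac M2m\ell'(m)$. Multiplying the inequality $w\le2m+(w-m)_+^2/(4m)$ by $J$ now gives $wJ\le2MS+\frac M4B(w,y)$. ∎

**Lemma 3.** Let $\gamma(n)=1-\omega+\alpha n$. For every feasible profile $\mathbf w$,
$$R_{t+1}(\mathbf w)\le R_t(\mathbf w)-\alpha R_t(\mathbf z_t)-\gamma(n_t)\big(A_t-\Psi(w)\big)-\tfrac38S_t. \tag{5}$$

*Proof.* Put $G=\nabla\Psi(\bar y_{t+1})$ and $\beta=1-\omega-\alpha$. By (4),
$$d_t=\beta u_t+\alpha(n_t+1)G+\alpha J_t.$$
Since $u_t=\nabla\Psi(y_t)$,
$$\langle u_t,y_t-w\rangle=A_t-\Psi(w)+S_t+B(w,y_t).$$
Since $y_t-w=n_t(\bar y_{t+1}-\bar y_t)+(\bar y_{t+1}-w)$, convexity gives $\langle G,y_t-w\rangle\ge A_t-\Psi(w)$. Also $\langle J_t,y_t\rangle\ge0$ and $\beta+\alpha(n_t+1)=\gamma(n_t)$. The last two terms in Lemma 1 therefore sum to at most
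$$-\gamma(n_t)\big(A_t-\Psi(w)\big)-\beta\big(S_t+B(w,y_t)\big)+(\omega+\alpha)\langle J_t,w\rangle.$$
Apply Lemma 2, using $2M(\omega+\alpha)\le\frac12$ and $\beta\ge\frac78$. ∎

### B.3 Guarantee for one run

Let $B_f$ be the Bregman divergence of $f$. Comparing polynomial coefficients gives $0\le q\le\ell(\hat y)$ and $2B\le B_f\le MB$. By (2),
$$M\big(\Psi(w)-\Psi(\hat y)\big)=\langle\nabla f(\hat y),w-\hat y\rangle+MB(w,\hat y)\ \ge\ f(w)-f(\hat y). \tag{6}$$

**Lemma 4.** Let $h=\kappa-1$. Some query of MT satisfies
$$\Psi(y_t)\le\frac{800\,M\kappa h}{N^2}\,f(\hat y).$$
If $\xi_0=0$ is used instead, the same bound holds with $h=\kappa$.

*Proof.* Put $L(n)=n\gamma(n)$ and $\Delta=2hf(\hat y)$. We use
$$L(n+\tfrac12)\le(n+1)\gamma(n),\qquad L(N)\ge\alpha N^2\ge M\kappa. \tag{7}$$
The first inequality reduces to $\alpha/2\le1-\omega$. The second follows from $N\ge2/\alpha$.

*Initialization.* We have $v_0=0$ and $0\le\xi_0+s_iq\le hq$, so $R_0(\mathbf w)\le h\langle q,w\rangle$. Monotonicity of the latencies gives $\langle\ell(\hat y),w\rangle\le f(\hat y)+f(w)$. Together with (6), this yields
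$$R_0(\mathbf w)\le\Delta+hM\Psi(w)\le\Delta+L(N)\Psi(w).$$

*Growing memory.* For $t<2N$ we have $n_{t+1}=n_t+\frac12$, so (5) and (7) give
$$R_{t+1}(\mathbf w)+L(n_{t+1})\Psi_{t+1}\le R_t(\mathbf w)+L(n_t)\Psi_t+\gamma(n_t)\Psi(w).$$
Sum over $t$, using $L(0)=0$ and $\sum_{t<2N}\gamma(n_t)\le2L(N)$:
$$R_{2N}(\mathbf w)+L(N)\Psi_{2N}\le\Delta+3L(N)\Psi(w).$$
Choosing $\mathbf w$ with $\Psi(w)=0$ shows that $L(N)\Psi_{2N}\le\Delta$. Choosing $\mathbf w=\bar{\mathbf z}_{2N}$ then gives
$$R_{2N}(\bar{\mathbf z}_{2N})+L(N)\Psi_{2N}\le4\Delta. \tag{8}$$

*Shrinking memory.* For $2N\le t\le T$, define
$$V_t=\frac{R_t(\bar{\mathbf z}_t)}{L(n_t+\frac12)}+\Psi_t.$$
By (8), $V_{2N}\le V:=4\Delta/L(N)$. In this phase $1/(n_t+1)\le\alpha$. Since $R_t$ is affine and nonnegative,
$$R_t(\bar{\mathbf z}_{t+1})-\alpha R_t(\mathbf z_t)\le\frac{n_t}{n_t+1}R_t(\bar{\mathbf z}_t).$$
Apply (5) with $\mathbf w=\bar{\mathbf z}_{t+1}$, for which $A_t-\Psi(w)=n_t(\Psi_{t+1}-\Psi_t)$. Dividing by $L(n_t)=L(n_{t+1}+\frac12)$ and using (7), we obtain
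$$V_{t+1}\le V_t-\frac{3S_t}{8L(n_t)}. \tag{9}$$
In particular, $\Psi_t\le V_t\le V$ throughout this phase.

*Selecting a query.* Consider the last $2\nu$ iterations, which lie in the shrinking phase because $N\ge2\nu$. There $n_t\le2\nu$, so $\gamma(n_t)\le3+\omega$. By (9), $S_t/(n_t+1)\le9(V_t-V_{t+1})$. The identity $\Psi(y_t)=A_t+S_t$ reads
$$\frac{\Psi(y_t)}{n_t+1}=\frac{\Psi_t}{n_t+1}+\Psi_{t+1}-\Psi_t+\frac{S_t}{n_t+1}.$$
Let $\Sigma$ be the sum of $1/(n_t+1)$ over these iterations. Then $\Sigma\ge2\nu/(2\nu+1)\ge0.9$, and summing the identity gives
$$\Sigma\min_t\Psi(y_t)\le\Sigma V+\Psi_T+9(V-V_T)\le(\Sigma+9)V.$$
Thus $\min_t\Psi(y_t)\le11V\le88hf(\hat y)/(\alpha N^2)$. The claim follows from $1/\alpha\le9M\kappa$. ∎

### B.4 From the surrogate to the leader's cost

The untolled equilibrium minimizes $\Phi$, and $\Phi\le f\le M\Phi$. Every reference flow therefore satisfies $f(\hat y)\le f(y^*(0))\le Mf^*$.

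**Latencies $b_e+a_ey^D$.** Here $q=(1-1/M)b$ and $M\Psi=f-f^*$. By Lemma 4, one run with
$$N=\max\Big\{2\nu,\ \Big\lceil\sqrt{800M^3\kappa h/\varepsilon}\,\Big\rceil\Big\}$$
returns an $\varepsilon$-optimal toll. The stated counts follow from $\nu=O(M\kappa)$ and $\kappa\le1+\sqrt{\kappa(\kappa-1)}$. Moreover, $u_t$, $v_t$ and $J_t$ are nonnegative, so starting from $\xi_0=0$ keeps every toll nonnegative.

**Polynomial latencies.** We first show that, for $\theta\in[0,1]$ and $a,\,a+\delta\ge0$,
$$B(a+\theta\delta,a)\le\tfrac M2\theta^2B(a+\delta,a). \tag{10}$$
On one edge, the left side equals $\theta^2\delta^2\int_0^1(1-r)\ell'(a+r\theta\delta)\,dr$. If $\delta\ge0$, this is at most $\theta^2B(a+\delta,a)$. If $\delta<0$, it is at most $\theta^2\delta^2\ell'(a)/2$. In that case $\ell'(a+r\delta)\ge(1-r)^{D-1}\ell'(a)$, so $B(a+\delta,a)\ge\delta^2\ell'(a)/M$. This proves (10).

Let $y^\circ$ minimize $f$ over $\mathcal Y$. Put $\theta=4/M^2$ and $w=\hat y+\theta(y^\circ-\hat y)$. Using $\Psi(w)\ge0$, the equality in (6), the bound (10) and $B_f\ge2B$,
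$$M\Psi(\hat y)\ge\theta\big(f(\hat y)-f^*+B_f(y^\circ,\hat y)\big)-\tfrac{M^2\theta^2}2B(y^\circ,\hat y)\ge\theta\big(f(\hat y)-f^*\big).$$
By (6) and Lemma 4, the flow $y^+$ induced by the output of a run satisfies
$$f(y^+)-f^*\le\Big(1-\frac4{M^2}\Big)\big(f(\hat y)-f^*\big)+\frac{800M^3\kappa h}{N^2}f^*.$$

Put $\varepsilon_j=M(1-2/M^2)^j$, and give run $j=0,1,\dots$ the horizon
$$N_j=\max\Big\{2\nu,\ \Big\lceil20\sqrt{M^5\kappa h/\varepsilon_j}\,\Big\rceil\Big\}.$$
By induction, the gap before run $j$ is at most $\varepsilon_jf^*$. Stop as soon as $\varepsilon_j\le\varepsilon$. There are $O(M^2\log(M/\varepsilon))$ runs, and over these runs $\sum_j\varepsilon_j^{-1/2}\le M^2\varepsilon^{-1/2}$. The total number of queries is
$$O\Big(M^{9/2}\sqrt{\kappa h/\varepsilon}+M^3\kappa\log(M/\varepsilon)\Big)=O\big(D^{9/2}\kappa/\sqrt\varepsilon\big).\qquad∎$$

## C Proof of Theorem 2

Put $h=\min\{\kappa-1,1\}$ and $K=\lfloor\sqrt{h/(5\varepsilon)}\rfloor$, and suppose that $1\le Q\le K/4480$. We construct a random instance on which every deterministic algorithm with $Q$ queries fails with probability at least $3/4$. Averaging over the seed of a randomized algorithm then proves the theorem.

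### C.1 The instance

Let $W=h/K$. We will take $k\ge K$ large, and then $m$ a large multiple of $8$.

There are two shared edges: $e_0$ with latency $y$, and $e_1$ with constant latency $3$. A captive group places one unit of flow on $e_0$. For $i\in[k]$ and $a\in[m]$, there is a private edge $(i,a)$ with latency $kWy$.

Group $i\in[k]$ has demand $1/k$, sensitivity $s_i=1+hi/k\le2$, and $K$ routes. Per unit of flow, route $j$ places:

- load $p_j=(j-\frac12)/K$ on $e_1$;
- load $1-p_j$ on $e_0$;
- load $1$ on the private edge $(i,\pi_{ij})$.

The labels $\pi_{ij}$ are independent and uniform on $[m]$. They are the only hidden data.

Write $\eta=y_{e_1}\in[0,1]$, so that $y_{e_0}=2-\eta$. Every edge other than $e_1$ has strictly increasing latency, so the aggregate equilibrium flow is unique. This remains true if each group is restricted to a nonempty subset of its routes.

The shared edges cost $(2-\eta)^2+3\eta=\frac{15}4+(\eta-\frac12)^2$. If group $i$ uses $r_i$ routes, its private edges cost at least $W/(kr_i)$.

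Suppose that the labels within each group are distinct. Uniform splitting is then optimal, and $f^*=\frac{15}4+W/K<5$. If $\sum_ir_i\le kK/2$, the Cauchy–Schwarz inequality shows that the private edges cost at least $2W/K$, and so
$$f(y)-f^*\ge W/K=h/K^2>\varepsilon f^*. \tag{11}$$

Let $\Theta=1+\eta\in[1,2]$ be the difference between the two shared latencies, and put $\sigma_i(\theta)=x_{e_1}-x_{e_0}+s_i\theta$. With distinct labels, the cost in (1) of route $j$ for group $i$ is, up to a term independent of $j$,
$$\sigma_i(\Theta)p_j+x_{(i,\pi_{ij})}+s_iW\phi_j, \tag{12}$$
where $\phi_j$ is the share of the group on that route.

### C.2 Guided runs

Fix a finite grid $\mathcal G\subset[1,2]$ that has a point within $W/(2K)$ of every point of $[1,2]$. A *guide* is a sequence $(\theta_1,\dots,\theta_Q)\in\mathcal G^Q$.

For each guide we simulate the algorithm, reading the labels only through tests of the form "is $\pi_{ij}=a$?". A successful test *discovers* the route. For a given group, a pair $(j,a)$ is *open* if it is untested and route $j$ is undiscovered.

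Let $x$ be query $t$. For each group $i$, put $\sigma_i=\sigma_i(\theta_t)$ and
$$n_i=\min\Big\{K,\ \Big\lceil\sqrt{h/|\sigma_i|}\,\Big\rceil\Big\},$$
with $n_i=K$ if $\sigma_i=0$. Give the pair $(j,a)$ the *score* $\sigma_ip_j+x_{(i,a)}$. Test open pairs in increasing order of score, breaking ties by a fixed rule, in two stages.

- **Stage A.** Continue until $n_i$ new routes are discovered or no undiscovered route remains. Let $b$ be the last score tested.
- **Stage B.** If undiscovered routes remain, continue through all open pairs of score at most $b+4W/n_i$.

Answer the query with the equilibrium of the game restricted to the discovered routes.

**Lemma 5.** For a fixed guide, the probability that more than $kK/2$ routes are discovered is at most $2e^{-kK/48}$.

*Proof.* At each query, the $\sigma_i$ form an arithmetic progression with difference at least $h/k$. Treating the nonnegative and the negative terms separately,
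$$\sum_in_i\le2K+k+2\sum_{l=1}^k\sqrt{k/l}\le7k.$$
Stage A therefore discovers at most $7kQ\le kK/8$ routes in total.

If Stage B takes place for group $i$, then $n_i<K$, so $n_i^2\ge h/|\sigma_i|$. The scores it tests lie in $[b,b+4W/n_i]$, and the scores of each label $a$ are spaced $|\sigma_i|/K$ apart. It thus makes at most
$$m\Big(1+\frac{4h}{n_i|\sigma_i|}\Big)\le5mn_i$$
tests. Over the whole run, Stage B makes at most $35mkQ$ tests.

After the run, continue testing until all routes are discovered. Given the past, a test succeeds with probability one over the number of untested labels of its route. Hence the numbers of tests spent on the routes are independent and uniform on $[m]$.

Call a route *late* if it needs more than $7m/8$ tests. The number of late routes is binomial with mean $kK/8$. By Chernoff's bound, it exceeds $kK/4$ with probability at most $e^{-kK/24}$.

Each of the first $7m/8$ tests of a route succeeds with conditional probability at most $8/m$. The number of routes discovered in Stage B that are not late is therefore dominated by a binomial variable of mean $280kQ\le kK/16$. It exceeds $kK/8$ with probability at most $e^{-kK/48}$.

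Outside these two events, at most $kK/8+kK/4+kK/8=kK/2$ routes are discovered. ∎

**Lemma 6.** If the labels within each group are distinct, then some guided run has the same queries and answers as the true run. Moreover, every route used in the true run is discovered in that guided run.

*Proof.* Suppose that the two runs agree before query $t$, so that they make the same query $x$. Choose $\theta_t$ within $W/(2K)$ of the value of $\Theta$ in the true equilibrium at $x$. The score of $(j,\pi_{ij})$ then differs from the first two terms of (12) by at most $W/K$.

Consider a group that still has undiscovered routes after Stage B. One of the $n_i$ routes just discovered in Stage A has share at most $1/n_i$. Its cost (12) is at most
$$b+W/K+2W/n_i.$$
For an undiscovered route, the pair $(j,\pi_{ij})$ is still open. Its cost therefore strictly exceeds
$$b+4W/n_i-W/K\ \ge\ b+W/K+2W/n_i.$$
Undiscovered routes thus carry no flow. The true equilibrium is then an equilibrium of the restricted game, and the two answers agree by uniqueness. Induction on $t$ completes the proof. ∎

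### C.3 Conclusion

The number of guides does not depend on $k$ or $m$. Choose $k$ so that $2|\mathcal G|^Qe^{-kK/48}\le1/8$, and then choose $m\ge8kK^2$.

With probability at least $3/4$, the labels within each group are distinct and, by Lemma 5, every guided run discovers at most $kK/2$ routes. By Lemma 6, every equilibrium in the true run then uses at most $kK/2$ routes. By (11), none of the $Q$ queries is $\varepsilon$-optimal. ∎
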